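# The Age Externality of One Link in a Large-Scale Wireless Network with Heavily Loaded Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much age of information (AoI) one additional link costs the rest of a static Poisson bipolar network with Bernoulli updates, infinite buffers, Rayleigh fading and slotted ALOHA. The interacting queues are analyzed without any mean-field approximation, in the steady state reached from empty buffers. The density, the decoding threshold and the path-loss exponent $\alpha>2$ are arbitrary. We require an access probability below one and heavily loaded sources: without interference, a link would be stable and busy at least 70% of the time. Under these conditions we prove that, almost surely: *i*) the new link destabilizes only finitely many others, and raises the activity of a link at distance $R$ that remains stable by an amount of order $R^{-\alpha}$; *ii*) under last-come-first-serve with preemption (LCFS-PR), it adds $R^{-\alpha+o(1)}$ to the average AoI at distance $R$, and the total increase is finite; and *iii*) under first-come-first-serve (FCFS), the total increase over the links that remain stable is finite if and only if $\alpha>4$. For $\alpha\le4$, even the individual increases are unbounded, and along a sequence of ever more distant stable links they exceed every multiple of $R^{4-\alpha}$.

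## I. Introduction

The age of information measures how old the freshest update held by a receiver is [2]. On a shared spectrum, a link that keeps its own receiver up to date makes every other receiver slightly staler. Since interference decays with distance, one expects this cost to fall mainly on the neighbors. We show that, for heavily loaded sources, whether it does depends on the queueing discipline and on whether the path-loss exponent exceeds four.

### A. Background and Motivation

Yang, Xu, Wang, Feng and Quek [1] studied the AoI of a Poisson bipolar network under FCFS and LCFS-PR. They observed that the two disciplines generate the same interference. They also described how a typical link raises the activity of the transmitters around it, using a non-homogeneous point process. Their formulas rely on a mean-field approximation in time. Other treatments of the model use dominant-system bounds [3], [4] or decouple the queues [5], and access rules based on a local observation window were designed in [6]. These works evaluate the performance of a typical link. We turn the question of [1] around and ask what a typical link does to the *age* of all the others.

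In queueing theory such a cost is called an externality. It has been computed for a single server under several disciplines [7], including a comparison of FCFS with LCFS-PR [8], and its blow-up near saturation is classical. For infinitely many interacting queues, stability [9] and decay of correlations [10] are known for a homogeneous model on a grid. For reflected Brownian motions, dimension-free convergence is known under conditions on the reflection matrix and lower bounds on the drifts [11].

A Poisson network differs from these settings. Stable and unstable links coexist [4], and, as we shall see, stable links come arbitrarily close to instability. To our knowledge, neither the age externality of a link nor the density of nearly unstable links has been determined for the exact dynamics.

### B. Approach and Summary of Results

The threshold has a simple explanation. A link that is idle a fraction $\pi$ of the time stays busy for about $\pi^{-2}$ slots at a stretch. Under FCFS, a lost transmission delays all packets until the end of that stretch. A newcomer at distance $R$ causes losses at rate $R^{-\alpha}$, so it adds about $R^{-\alpha}\pi^{-2}$ to the age. Among the roughly $R^2$ links within that distance, the smallest positive $\pi$ is about $R^{-2}$. The worst damage is therefore about $R^{4-\alpha}$.

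Each step of this reasoning concerns one queue, whose service in fact depends on infinitely many others, some of them slower than itself. We prove every step for the coupled system. All results assume the load and access conditions stated in the abstract (Assumption 1).

- The influence of one link on the activity of a link that remains stable has exact order $R^{-\alpha}$, with constants that do not depend on the configuration.
- The fraction of links that are stable with idle probability below $x$ is of order $x$. Busy periods last $\pi^{-2}$ slots up to logarithmic factors, again uniformly in the configuration.
- The LCFS-PR externality has finite mean for every $\alpha>2$. The FCFS externality on the links that remain stable is almost surely finite for $\alpha>4$ and almost surely infinite for $\alpha\le4$.

Several tools are borrowed. The steady state is Loynes's monotone construction [12], used as in [9]. Our contraction condition plays the role of the Harrison–Reiman condition on a reflection matrix [13]. The spatial decay argument is in the spirit of Jaffard's theorem [14]. Bounding a density by varying one random parameter follows Wegner [15].

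Section II sets up the model and Section III contains the analysis. Section IV discusses the load condition and Section V concludes. The longer proofs are in the Appendix.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\Phi$; $\Phi'$ | Poisson network; the same network with link $0$ added |
| $\xi$; $p$; $\theta$; $\rho$ | Update rate; access probability; SINR threshold; ratio of transmit power to noise power |
| $s$; $\eta$ | Service rate and load of a link without interference |
| $g_{ij}$ | Probability that a busy link $j$ blocks link $i$ in a slot |
| $\zeta_i$; $\sigma_i$; $\pi_i$ | Busy indicator; service indicator; idle probability |
| $R_j$ | $1+\lvert X_j\rvert$ |
| $D_j^{\rm F}$; $D_j^{\rm L}$ | Increase in the average AoI of link $j$ under FCFS; under LCFS-PR |

## II. System Model

### A. Network Structure

We use the model of [1]. The transmitters $X_i$ form a Poisson process of density $\lambda>0$ in the plane. Each receiver $y_i$ lies at distance $r$ from its transmitter, in an independent uniform direction. Locations do not change over time.

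In each slot, a packet arrives at each transmitter with probability $\xi$ and joins an infinite buffer. A transmitter with a packet then sends with probability $p$. The packet leaves if the signal-to-interference-plus-noise ratio (SINR) exceeds $\theta$. Fading is Rayleigh, independent across slots and across transmitter–receiver pairs, and the path loss is $|x|^{-\alpha}$ with $\alpha>2$. Put

$$k(x)=\frac1{1+|x|^\alpha/(\theta r^\alpha)},\quad g_{ij}=p\,k(X_j-y_i),\quad s=pe^{-\theta r^\alpha/\rho},\quad \eta=\frac\xi s. \tag{1}$$

Given the set of senders, receivers decode independently. Receiver $i$ succeeds with probability $e^{-\theta r^\alpha/\rho}\prod_j(1-k(X_j-y_i))$, where $j$ runs over the other senders.

The queues can therefore be built from the following independent variables: arrivals $B_i(t)\sim{\rm Ber}(\xi)$, access decisions $\nu_i(t)\sim{\rm Ber}(p)$, noise outcomes $\omega_i(t)\sim{\rm Ber}(s/p)$, and uniform variables $U_{ij}(t)$ on $[0,1]$. With $Q_i(t)$ the backlog at the start of slot $t$, set

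$$\zeta_i=\mathbf 1\{Q_i+B_i>0\},\qquad \sigma_i=\nu_i\omega_i\prod_{j\ne i}\big(1-\zeta_j\nu_j\mathbf 1\{U_{ij}<g_{ij}/p\}\big), \tag{2}$$

$$Q_i(t+1)=\big(Q_i(t)+B_i(t)-\sigma_i(t)\big)^+. \tag{3}$$

A departure occurs when $\zeta_i\sigma_i=1$. Given the past and the current arrivals, $\sigma_i$ has mean $s\mu_i$, where

$$\mu_i=\prod_{j\neq i}(1-g_{ij}\zeta_j)\ \ge\ b_i:=\prod_{j\ne i}(1-g_{ij}). \tag{4}$$

Let $\underline\sigma_i\le\sigma_i$ be the value of $\sigma_i$ when all other links are busy. This sequence is i.i.d. with mean $sb_i$ and is independent of the arrivals.

**Assumption 1.** *Throughout the paper, $0<p<1$ and $0.7\le\eta<1$.*

If $\eta\ge1$, no link is stable, so the restriction that matters is the lower bound.

### B. Age of Information

The age at time $t$ is $t-G$, where $G$ is the arrival slot of the newest packet delivered before $t$. Both disciplines share the backlog process (3).

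- *FCFS:* $G$ is the slot of the $(Q_i(t)+1)$-th most recent arrival before $t$.
- *LCFS-PR:* the newest stored packet is sent, and preempted packets are kept. If $u$ is the last slot before $t$ with $\sigma_i(u)=1$, then $G$ is the last arrival slot that is at most $u$.

### C. Spatially Interacting Queues

The recursion is monotone. Larger backlogs, more arrivals, more links or larger coefficients $g_{ij}$ lead to larger backlogs, fewer services and larger ages.

Start all queues empty at time $-n$ and let $n\to\infty$. The backlogs increase to a stationary solution of (2)–(3) with values in $\mathbb N\cup\{\infty\}$, which we call the *steady state*. It is ergodic, being a function of an i.i.d. sequence. Hence each link is either *stable*, with $Q_i<\infty$ almost surely, or *unstable*, with $Q_i\equiv\infty$.

Let $\pi_i=\mathbb P(\zeta_i=0)$, and let $A_i^{\rm F}$ and $A_i^{\rm L}$ be the mean ages in the steady state. These are also the time-average ages of the network started empty, with all earlier packets counted as delivered. Indeed, the age in that network at time $t\ge n$ lies between the steady-state age and the age in a network started at $t-n$, and the ergodic theorem applies to both bounds.

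Now add a link $0$, with its transmitter at the origin and a uniform direction, that obeys the same rules as the others. Primes refer to the enlarged network $\Phi'$, and the two networks share their driving variables. Let $\mathcal S$ be the set of stable links of $\Phi$, and let $\mathcal S'\subset\mathcal S$ consist of those that are still stable in $\Phi'$. The *age externalities* are

$$D_j^{\rm L}=A_j'^{\rm L}-A_j^{\rm L}\quad(j\in\Phi),\qquad D_j^{\rm F}=A_j'^{\rm F}-A_j^{\rm F}\quad(j\in\mathcal S'). \tag{5}$$

Unstable links have infinite FCFS age. We exclude them from the FCFS externality, so a divergence cannot be attributed to them.

The symbols $\mathbb P,\mathbb E$ refer to the dynamics given the locations, and $\mathbb P_\Phi,\mathbb E_\Phi$ to the locations. Positive constants $c,C$ depend only on the model parameters and may change from line to line.

## III. Analysis

We first bound the influence of one link on the activity of the others. We then count the nearly unstable links, estimate their busy periods, and combine the results.

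### A. Preliminaries

Write $w(x)=(1+|x|)^{-\alpha}$ and $w_{ij}=w(X_i-X_j)$. The coefficients in (1) satisfy

$$g_{ij}\le p,\qquad c_1w_{ij}\le g_{ij}\le C_1w_{ij} \tag{6}$$

for fixed constants $c_1,C_1$. Call a network *admissible* if $\sum_iw(X_i)<\infty$ and its coefficients satisfy (6), whether or not they come from (1). Almost surely $\Phi$ and $\Phi'$ are admissible. The constants in Lemmas 1–3 are the same for all admissible networks.

**Lemma 1.** *In an admissible network,*

$$\mathbb E[\zeta_i\mu_i]\le\eta, \tag{7}$$

*with equality if $i$ is stable. Link $i$ is stable if and only if $\pi_i>0$. Every stable link satisfies*

$$\prod_{j\ne i}(1-\eta g_{ij})\ge\eta, \tag{8}$$

$$b_i\ge\frac47,\qquad \sum_{j\ne i}g_{ij}\le\kappa b_i,\qquad\kappa:=0.9. \tag{9}$$

*A disc of diameter one contains at most $C$ stable transmitters.*

*Proof.* From an empty start, $\mathbb EQ_i(t)$ is nondecreasing, so the departure probability in each slot is at most $\xi$. Passing to the limit gives (7).

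If $i$ is stable, $Q_i$ is a finite stationary sequence with bounded increments. The increments then have mean zero, which gives equality. A long run of slots with $B_i=0$ and $\underline\sigma_i=1$ has positive probability and empties the queue, so $\pi_i>0$. An unstable link has $\pi_i=0$.

Removing all interference produces independent queues, each busy with probability $\eta$, whose busy indicators lie below the $\zeta_j$. For a stable link this gives $\eta\le\mathbb E\mu_i\le\prod_j(1-\eta g_{ij})$, which is (8). It follows that

$$\sum_jg_{ij}\le\eta^{-1}\log(1/\eta)<0.51.$$

The function $t\mapsto\prod_j(1-tg_{ij})$ is convex on $[0,1]$, so (8) also gives $\eta\le1-\eta+\eta b_i$. Thus $b_i\ge2-1/\eta\ge4/7$, and (9) follows. Finally, (6) and (9) bound the number of transmitters within distance one of a stable transmitter. ∎

For stable $i\ne j$, put $M_{ij}=g_{ij}/b_i$, and put $M_{ii}=0$. The row sums of $M$ are at most $\kappa$. Dense clusters cannot spoil this bound, because links inside them are unstable and do not react to perturbations.

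**Lemma 2.** *Let an admissible network $\mathcal N'$ be obtained from an admissible network $\mathcal N$ in one of two ways:*

*(A) a link $l$ is added, in which case set $h=1$;*

*(B) the coefficients $g_{lj}$ of one link $l$ are increased, by a total of $h=\sum_j(g'_{lj}-g_{lj})$.*

*Then every link $i$ of $\mathcal N$ satisfies*

$$0\le\pi_i-\pi_i'\le Chw_{il},\qquad 0\le\mathbb E[\mu_i-\mu_i']\le Chw_{il}. \tag{10}$$

*If $i$ is stable in $\mathcal N'$, and in case (B) so is $l$, then*

$$\pi_i-\pi_i'\ge chw_{il}. \tag{11}$$

*Proof.* See Appendix A. ∎

### B. Distribution of the Idle Probability

Link $0$ is a typical link. The Campbell–Mecke formula [16] gives, for $f\ge0$,

$$\mathbb E_\Phi\sum_{j\in\Phi}f(X_j,\pi_j)=\lambda\int\mathbb E_\Phi f(x,\pi_0')\,dx .$$

**Theorem 1.** *Under Assumption 1, there is $x_0>0$ such that*

$$\mathbb P_\Phi(0<\pi_0'<x)\le Cx\quad(x>0),\qquad \mathbb P_\Phi(x\le\pi_0'\le2x)\ge cx\quad(0<x\le x_0). \tag{12}$$

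*Moreover, almost surely,*

$$\liminf_{j\in\mathcal S,\ R_j\to\infty}R_j^2\pi_j=0. \tag{13}$$

*Proof.* See Appendix B. ∎

### C. Busy Periods and AoI

Let $L_i$ be the number of consecutive slots immediately before time $0$ in which $\zeta_i=1$.

**Lemma 3.** *There are constants $t_0,c_0>0$ such that every stable link of an admissible network satisfies*

$$\mathbb P(L_i\ge t)\ge\tfrac12\qquad\text{for integers } t_0\le t\le c_0\pi_i^{-2}, \tag{14}$$

$$\mathbb P(L_i\ge t)\le C\exp\Big(-\frac{c\,t\,\pi_i^2}{\log^2(2/\pi_i)}\Big)\qquad\text{for all } t\ge0. \tag{15}$$

*Proof.* See Appendix C. ∎

The bound (15) involves only $\pi_i$, even if link $i$ has neighbors that are much closer to instability.

**Lemma 4.** *For every $j\in\Phi$,*

$$c\,b_jR_j^{-\alpha}\le D_j^{\rm L}\le C\,b_j^{-2}R_j^{-\alpha}\log^2(2R_j/b_j). \tag{16}$$

*For every $j\in\mathcal S'$, both FCFS ages are finite, and*

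$$c\,\frac{R_j^{-\alpha}}{\pi_j^2}\le D_j^{\rm F}\le C\,\frac{R_j^{-\alpha}}{\pi_j'^2}\log^4(2R_j/\pi_j'). \tag{17}$$

*Proof.* See Appendix D. ∎

We can now sum over the network.

**Theorem 2.** *Under Assumption 1, for all $\lambda,r,\theta>0$ and $\alpha>2$:*

*i) The expected number of links that lose stability is finite. Every $j\in\mathcal S'$ satisfies $cR_j^{-\alpha}\le\pi_j-\pi_j'\le CR_j^{-\alpha}$.*

*ii) Almost surely $\log D_j^{\rm L}/\log R_j\to-\alpha$ as $R_j\to\infty$. Moreover, $\mathbb E_\Phi\sum_{j\in\Phi}D_j^{\rm L}<\infty$.*

*Proof.* The two-sided bound is Lemma 2. A link that loses stability has $0<\pi_j\le CR_j^{-\alpha}$. By (12), the expected number of such links is at most $C\int w(x)\,dx<\infty$.

For *ii*), the value of $b^{-1}$ at a typical link has $m$-th moment

$$\exp\Big(\lambda\int\big[(1-pk(x))^{-m}-1\big]dx\Big),$$

which is finite because $p<1$. Campbell's formula and Markov's inequality then show that, for each $\epsilon>0$, only finitely many links have $b_j<R_j^{-\epsilon}$. Both claims follow from (16), the second by another use of Campbell's formula. ∎

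**Theorem 3.** *Under Assumption 1, for all $\lambda,r,\theta>0$ and $\alpha>2$, almost surely*

$$\sum_{j\in\mathcal S'}R_j^{-\beta}D_j^{\rm F}<\infty\qquad\text{for every }\beta>4-\alpha, \tag{18}$$

$$\limsup_{j\in\mathcal S',\ R_j\to\infty}\frac{D_j^{\rm F}}{R_j^{4-\alpha}}=\infty. \tag{19}$$

*Moreover, $\mathbb E_\Phi\sum_{j\in\mathcal S'}D_j^{\rm F}=\infty$ for every $\alpha>2$.*

*Proof.* Fix $\beta>4-\alpha$. Choose $\epsilon\in(0,\alpha-2)$ with $\alpha+\beta-\epsilon>4$. By (12), all but finitely many stable links have $\pi_j\ge R_j^{-2-\epsilon}$. By (10), all but finitely many of these have $\pi_j'\ge\pi_j/2$. With finitely many exceptions, (17) therefore gives

$$R_j^{-\beta}D_j^{\rm F}\le x_j^2/\pi_j^2,\qquad x_j=R_j^{-(\alpha+\beta-\epsilon)/2}.$$

The first bound in (12) implies $\mathbb E_\Phi[\min(1,x^2/\pi_0'^2);\,\pi_0'>0]\le Cx$. Hence

$$\mathbb E_\Phi\sum_{j\in\mathcal S}\min(1,x_j^2/\pi_j^2)\le C\int(1+|x|)^{-(\alpha+\beta-\epsilon)/2}dx<\infty .$$

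Thus $\sum_{j\in\mathcal S}x_j^2/\pi_j^2$ converges almost surely. The exceptional terms are finite by Lemma 4. Taking a sequence $\beta\downarrow4-\alpha$ proves (18).

By (17), $R_j^{\alpha-4}D_j^{\rm F}\ge c\,(R_j^2\pi_j)^{-2}$. Since $\mathcal S\setminus\mathcal S'$ is finite, (13) gives (19).

Finally, let $K$ exceed the constant in (10). A link with $KR_j^{-\alpha}\le\pi_j\le2KR_j^{-\alpha}$ lies in $\mathcal S'$ and has $D_j^{\rm F}\ge cR_j^\alpha$. For large $R_j$, this event has Palm probability at least $cR_j^{-\alpha}$ by (12). Campbell's formula then integrates a positive constant over an infinite area. ∎

**Corollary 1.** *Under Assumption 1, the total FCFS externality $\sum_{j\in\mathcal S'}D_j^{\rm F}$ is almost surely finite if $\alpha>4$ and almost surely infinite if $\alpha\le4$. In the second case, for every $K$, infinitely many links remain stable and have their average AoI increased by more than $K$ slots.*

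*Proof.* Take $\beta=0$ in (18) when $\alpha>4$, and use (19) when $\alpha\le4$. ∎

The two disciplines generate identical interference, yet they differ in whether its cost is local. Under LCFS-PR, the externality outside an observation window tends to zero as the window grows. Under FCFS with $\alpha\le4$, the externality outside every bounded window is infinite.

### D. Special Case Study

The dominant system gives a check on (16) and (17). If all interferers of link $j$ are always busy, then $j$ is a Geo/Geo/1 queue with service rate $s_j=sb_j$, and Lemmas 1 and 2 of [1] are exact. An always-busy newcomer multiplies $s_j$ by $1-g_{j0}$. The LCFS-PR age then rises by $g_{j0}/(s_j(1-g_{j0}))$. For $g_{j0}\ll s_j-\xi\ll1$, the FCFS age rises by about

$$\frac{(1-\xi)\,s_j\,g_{j0}}{(s_j-\xi)^2}.$$

Lemma 4 shows that the orders $R_j^{-\alpha}$ and $R_j^{-\alpha}\pi_j^{-2}$ persist, up to logarithms, at the stable links of the fully coupled network.

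## IV. Scope of the Load Condition

The condition $\eta\ge0.7$ enters only through (9), and it places no limit on the density. It covers the case $\xi=0.5$, $p=0.6$ of Fig. 4 in [1], where $\eta\approx0.83$. With the exponent $\alpha=3.8$ used there, the FCFS externality is infinite. The condition does not cover the default case $\xi=0.3$, $p=0.6$ of that paper.

The condition also holds at the age-optimal update rate of an isolated FCFS link whenever $s\ge0.8$. By Lemma 1 of [1], the derivative of that link's age with respect to $\xi$ has the sign of

$$(1-s)\big[(1-\eta)^{-2}-1\big]-\eta^{-2}.$$

This expression increases with $\eta$, and it is negative at $\eta=0.7$ when $s\ge0.8$.

The results are asymptotic in the distance. We have not estimated the constants, and we report no simulations.

## V. Conclusion

For a Poisson bipolar network with $p<1$ and load $0.7\le\eta<1$, we determined how the age externality of one link depends on distance, using the exact queue dynamics. Under LCFS-PR it decays like the interference. Under FCFS it is amplified by distant links that are barely stable, and its total over the stable links is finite exactly when $\alpha>4$.

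We do not know whether the same threshold holds at lighter loads. There, clusters of stable links need not satisfy (9), and a different bound on their sensitivity would be required.

## Appendix

### A. Proof of Lemma 2

Let $S$ be the stable set of $\mathcal N$. Put $d_i=\pi_i-\pi_i'=\mathbb E[\zeta_i'-\zeta_i]\ge0$, which vanishes outside $S$. In case (A), set $g_{il}=0$. Replacing the factors in (4) one at a time gives

$$b_i'\Delta_i\le\mu_i-\mu_i'\le\Delta_i,\qquad\Delta_i:=\sum_j(g_{ij}'\zeta_j'-g_{ij}\zeta_j), \tag{20}$$

where every summand is nonnegative. In both cases,

$$\mathbb E\Delta_i\le\sum_{j\in S}g_{ij}d_j+Chw_{il}. \tag{21}$$

For $i\in S$, Lemma 1 gives $\mathbb E[\zeta_i'\mu_i']\le\eta=\mathbb E[\zeta_i\mu_i]$. Therefore

$$b_id_i\le\mathbb E[(\zeta_i'-\zeta_i)\mu_i]\le\mathbb E[\zeta_i'(\mu_i-\mu_i')]\le\mathbb E\Delta_i,$$

and so

$$d_i\le\sum_{j\in S}M_{ij}d_j+Chw_{il}. \tag{22}$$

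Since the $d_i$ are bounded and $\kappa<1$, it follows that $\sup_id_i\le Ch$.

To obtain the decay, place $X_l$ at the origin and define

$$f(R)=\sup_{|X_i|\ge R}d_i,\qquad W(R)=h+\sum_{|X_i|\le R}d_i .$$

Fix $\tau\in(0,1)$ with $\kappa\tau^{-\alpha}<1$. Split the sum in (22) according to whether $|X_j|\ge\tau R$. This gives

$$f(R)\le\kappa f(\tau R)+CR^{-\alpha}W(R)\qquad(R>0).$$

As $W$ is nondecreasing and $f$ is bounded, iteration yields $f(R)\le CR^{-\alpha}W(R)$. Stable links have bounded density, so $W(1)\le Ch$ and

$$W(2R)\le(1+CR^{2-\alpha})W(R)\qquad(R\ge1).$$

The product of these factors over dyadic $R$ converges because $\alpha>2$. Hence $W\le Ch$ and $d_i\le Chw_{il}$.

For any $j$, one of $|X_i-X_j|$ and $|X_j-X_l|$ is at least $|X_i-X_l|/2$. Bounded density therefore gives $\sum_{j\in S}w_{ij}w_{jl}\le Cw_{il}$. With (20) and (21), this proves the second bound in (10), for stable and unstable $i$ alike.

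Now let $i$ be stable in $\mathcal N'$. Equality holds in (7) for both networks, so

$$d_i\ge\mathbb E[(\zeta_i'-\zeta_i)\mu_i']=\mathbb E[\zeta_i(\mu_i-\mu_i')]\ge\tfrac47\,\xi\,\mathbb E\Delta_i .$$

The last step uses (20), the inequality $\zeta_i\ge B_i$, and the independence of $B_i$ from $\Delta_i$. In case (A), $\mathbb E\Delta_i\ge\xi g_{il}'$. In case (B), $\mathbb E\Delta_l\ge\xi h$, which gives $d_l\ge ch$. For $i\ne l$ we then have $\mathbb E\Delta_i\ge g_{il}d_l$. This proves (11). ∎

### B. Proof of Theorem 1

*Step 1: a link that can be tuned through criticality.* Write $k(u)$ for the value of $k$ at distance $u$. Fix $n$ with $(1-\eta pk(2r))^{n-1}<\eta$. Then $(1-p)^n<\eta$, so there is $r_1>0$ with $(1-pk(r_1))^n=\eta$. For $z\in\mathbb R^2$, let $z^*=z+(r,r_1)$.

Suppose that a link $l$ has its transmitter within distance $\delta<r/2$ of $z$, and that $n$ further transmitters lie within $\delta$ of $z^*$. These $n$ links violate (8), so they are unstable whatever the rest of the network is. Let $\varphi$ be the angle of the receiver of $l$. Let $\Pi(\varphi)$ be the product of $1-g_{lm}$ over the $n$ links $m$.

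When $\delta=0$ and $\varphi=0$, the receiver of $l$ is at distance $r_1$ from $z^*$, and it moves directly towards $z^*$ as $\varphi$ increases. By continuity we can fix $\varphi_0>0$, then $\delta>0$, then $\gamma_0>0$, so that for all such positions

$$\partial_\varphi g_{lm}\ge\gamma_0\ \text{ on }J=[-\varphi_0,\varphi_0],\qquad\Pi(\varphi_0)<\eta,\qquad\Pi\ge\eta+2\gamma_0\ \text{ on }J_0=[-\varphi_0,-\varphi_0/2].$$

Call $z$ a *tuning site* if the two discs contain exactly $1$ and $n$ transmitters, and all remaining transmitters satisfy $\sum_jw(X_j-z)\le\epsilon$. This event depends only on the transmitter locations. It has positive probability for every $\epsilon>0$. We call $l$ the *tuner*.

For a small enough fixed $\epsilon$, the following hold as $\varphi$ varies in $J$ with everything else fixed.

- **(T1)** $\pi_l(\varphi_0)=0$, and $\pi_l\ge\gamma_0$ on $J_0$.
- **(T2)** Each $\pi_i$ is Lipschitz in $\varphi$ with constant $Cw_{il}$.
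- **(T3)** $\partial_\varphi\pi_i\le-cw_{il}$ at almost every $\varphi$ where $\pi_i>0$ and $\pi_l>0$. This includes $i=l$.

At $\varphi_0$ we have $\mu_l\le\Pi(\varphi_0)<\eta$, so equality in (7) is impossible and $l$ is unstable. On $J_0$, (7) gives

$$\pi_l\ge\mathbb E[(1-\zeta_l)\mu_l]\ge b_l-\eta\ge2\gamma_0-C\epsilon .$$

This proves (T1).

Rotating the receiver changes only the coefficients $g_{lj}$. Compare the networks at angles $\varphi$ and $\varphi+u$, $u>0$, with the admissible network $\mathcal N^+$ that takes the larger value of each coefficient. Since $|\nabla k|\le Cw$, the total increase from angle $\varphi$ to $\mathcal N^+$ lies in $[\gamma_0u,Cu]$. The total increase from angle $\varphi+u$ to $\mathcal N^+$ is at most $C\epsilon u$. Now (10) gives (T2).

If $i$ and $l$ are stable at angle $\varphi$, then (10) shows that they are stable in $\mathcal N^+$ for small $u$. By (10) and (11),

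$$\pi_i(\varphi)-\pi_i(\varphi+u)\ge(c\gamma_0-C\epsilon)\,u\,w_{il}.$$

The constants here do not depend on $\epsilon\le1$, so (T3) follows.

Fix a lattice $\Lambda=H\mathbb Z^2$, with $H$ large enough that the discs of different sites are disjoint and $w$ is as small between them as Step 3 requires.

*Step 2: the upper bound in (12).* Order $\Lambda\setminus\{0\}$ by distance from the origin. Let $Z$ be the first point that is a tuning site of $\Phi'$ and whose tuner has its angle in $J_0$.

We claim that $|Z|$ has all moments. For a large integer $t$, consider the sites $z_m=(mHt,0)$, $1\le m\le t$. The discs of radius $Ht/3$ around them are disjoint and avoid the origin. Independently for each $m$, with probability at least some $q>0$, the required pattern and angle occur and the other transmitters in that disc contribute at most $\epsilon/2$ to $\sum_jw(X_j-z_m)$.

Each transmitter outside that disc contributes at most $v=(Ht/3)^{-\alpha}$, and the total contribution of these transmitters has mean $o(1)$. A Chernoff bound with parameter $1/v$, using the Poisson Laplace functional, shows that this total exceeds $\epsilon/2$ with probability at most $e^{-ct^\alpha}$. Thus

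$$\mathbb P_\Phi(|Z|>Ht^2)\le(1-q)^t+te^{-ct^\alpha},$$

which proves the claim.

Condition on $Z$, on all transmitter locations, and on all angles except that of the tuner at $Z$. This angle is then uniform on $J_0$. By (T1)–(T3), $\pi_0'$ is a Lipschitz function of it, with derivative at most $-cw(Z)$ almost everywhere on $\{\pi_0'>0\}$. In particular, it is nonincreasing. The set on which $0<\pi_0'<x$ therefore has length at most $Cx/w(Z)$. Averaging over $Z$ proves the bound.

*Step 3: the lower bound in (12), and (13).* Work in $\Phi$. Let $E_z(x)$ be the event that $z$ is a tuning site whose tuner has its angle in $J$ and satisfies $x\le\pi_l\le2x$. By (T1), (T2) and the intermediate value theorem,

$$\mathbb P_\Phi(E_z(x))\ge cx\qquad(x\le x_0:=\gamma_0/2).$$

Campbell's formula on the disc of radius $\delta$ around $z$ gives the lower bound in (12).

Next take distinct tuning sites $z,z'\in\Lambda$, with tuners $l,l'$. Fix everything except their angles, and consider the map $(\varphi,\varphi')\mapsto(\pi_l,\pi_{l'})$ on the part of $J^2$ where both values are positive.

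Take two points in this set. Suppose, by symmetry, that their distance $u$ in the maximum norm is attained in the first coordinate. By (T2) and (T3), $\pi_l$ is nonincreasing in $\varphi$, with slope at most $-c$ while it is positive. Starting from the point with the larger $\varphi$, lowering that coordinate by $u$ raises $\pi_l$ by at least $cu$. Changing the second coordinate then alters $\pi_l$ by at most $Cw_{ll'}u\le cu/2$, provided $H$ is large. The map therefore has a Lipschitz inverse, and

$$\mathbb P_\Phi\big(E_z(x)\cap E_{z'}(x')\big)\le Cxx'.$$

Take $x_z=(|z|^2\log|z|)^{-1}$ for large $|z|$, so that $\sum_zx_z=\infty$. We use the Kochen–Stone lemma [17]: if $\sum_n\mathbb P(E_n)=\infty$ and $\mathbb P(E_m\cap E_n)\le C\,\mathbb P(E_m)\mathbb P(E_n)$ for $m\ne n$, then infinitely many $E_n$ occur with positive probability. Applied to the events $E_z(x_z)$, it shows that (13) has positive probability. The event (13) is translation invariant, so it has probability one by ergodicity of the marked Poisson process. ∎

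### C. Proof of Lemma 3

**Lower bound.** Run a second copy of the network from the steady state at time $0$. In this copy, erase each arrival to link $i$ during $[0,t)$ independently with probability $\epsilon/\sqrt t$. The number $E$ of erased packets is binomial with mean $\epsilon\xi\sqrt t$. The copy has smaller backlogs and more services.

Suppose that link $i$ of the original network is idle in some slot $v\in[t,2t)$. Its queue is then empty at time $v$ in both copies. During $[0,v)$, the modified link has had exactly $E$ fewer departures and at least as many services. It has therefore been idle in at least $E$ slots.

By Pinsker's inequality, the laws of the two arrival sequences are within total variation distance $C\epsilon$. The same is true of the two networks. The original link has on average $2t\pi_i$ idle slots in $[0,2t)$. Chebyshev's and Markov's inequalities give

$$\mathbb P\big(i\text{ is idle somewhere in }[t,2t)\big)\le\frac4{\epsilon\xi\sqrt t}+C\epsilon+\frac{4\pi_i\sqrt t}{\epsilon\xi}.$$

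Choose $\epsilon$ small, then $t_0$ large and $c_0$ small. Stationarity gives (14).

**Upper bound.** Let $S$ be the stable set. From now on, hold all other links permanently busy. Started empty at time $-n$, this system lies between the original network started at $-n$ and the steady state. It therefore converges to the same steady state as $n\to\infty$.

For two coupled copies with $\zeta\le\zeta'$, the conditional mean of $\zeta_i'\sigma_i'-\zeta_i\sigma_i$ given the past and the current arrivals is

$$s(\zeta_i'\mu_i'-\zeta_i\mu_i)\ \ge\ sb_i\Big[(\zeta_i'-\zeta_i)-\sum_{j\in S}M_{ij}(\zeta_j'-\zeta_j)\Big]. \tag{23}$$

*Step 1: concentration from an empty start.* Take initial states $q\le q'\le q+1$ on $S$, and put $\delta_i=\mathbb E\sum_{0\le u<t}(\zeta_i'-\zeta_i)(u)\le t$. At each link, the larger copy has at most one more departure than the smaller one. By (23),

$$\delta_i\le\sum_jM_{ij}\delta_j+\frac1{sb_i}.$$

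Hence $\delta_i\le C$, uniformly in $i$, $q$ and $t$. Also $\mathbb E\sum_u(\sigma_i-\sigma_i')\le\sum_jg_{ij}\delta_j\le C$.

Comparing two states with their coordinatewise minimum, we see that the expected sum of $\zeta_i$ or $\sigma_i$ over any future interval is $C$-Lipschitz in the state, for the supremum norm. In one slot the state moves by at most one in that norm.

Let $X$ be a sum of $\zeta_i$, or of $B_i-\sigma_i$, over a subinterval of $[0,T)$, in the system started empty at time $0$. Its Doob martingale has increments bounded by $C$. The Azuma–Hoeffding bound gives

$$\mathbb E\exp\big(\pm3(X-\mathbb EX)/\sqrt T\big)\le C. \tag{24}$$

This system lies below the steady state. In every slot it therefore has $\mathbb E[B_i-\sigma_i]\le0$ and $\mathbb P(\zeta_i=0)\ge\pi_i$.

*Step 2: a reference system.* Fix integers $T,n_*\ge1$. Let block $m$ consist of the slots $[-mT,-(m-1)T)$, for $1\le m\le n_*$. Let $Q$ start empty at time $-n_*T$. Let $Q^\circ\le Q$ use the same driving variables but restart from empty at the beginning of every block. For $i\in S$, define:

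- $I_i(m)$, the number of slots in block $m$ with $\zeta_i^\circ=0$. Its mean $\iota_i$ is at least $\pi_iT$.
- $\chi_i(m)\le I_i(m)$, the sum of $\zeta_i-\zeta_i^\circ$ over block $m$.
- $F_i(m)$, the backlog of $Q_i^\circ$ at the end of block $m$, before the restart.
- $Z_i(m)$, the largest sum, over a final segment of block $m$, of the martingale differences obtained by centering $\zeta_i^\circ\sigma_i^\circ-\zeta_i\sigma_i$ at its conditional mean. The empty segment is allowed.

Put $N_i(m)=F_i(m)+Z_i(m)+|I_i(m)-\iota_i|$. By (3), $F_i(m)$ is the largest sum of $B_i-\sigma_i^\circ$ over a final segment of the block. Bound the exponential of each maximum by the sum of the exponentials. Then (24), the Azuma–Hoeffding bound for $Z_i$ and Hölder's inequality give a constant $C_2\ge1$ such that

$$\mathbb E\big[e^{N_i(m)/\sqrt T}\,\big|\,\text{the past before block }m\big]\le C_2T .$$

Define

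$$a=\sqrt T\log(2C_2T),\qquad C_3=1+\frac7{4s},\qquad\gamma=10(C_3+1)a,$$

$$V_i=\max_{0\le n\le n_*}\sum_{m\le n}(N_i(m)-a),\qquad Y_i=\max_{0\le n\le n_*}\sum_{m\le n}(\chi_i(m)-\gamma).$$

Note that $\gamma\ge\sqrt T$. Successive conditioning gives

$$\mathbb Ee^{V_i/\sqrt T}\le\sum_{n\ge0}2^{-n}=2. \tag{25}$$

*Step 3: contraction for the discrepancies.* We claim that

$$Y_i\le\sum_{j\in S}M_{ij}Y_j+C_3V_i+\gamma. \tag{26}$$

If $\iota_i\le\gamma-a$, then $\chi_i(m)-\gamma\le N_i(m)-a$, so $Y_i\le V_i$ and the claim holds. This case covers the links that are too close to instability to recover within a block.

Suppose that $\iota_i>\gamma-a$, and fix $n\ge1$. Let $v$ be the last time at or before $-nT$ with $Q_i(v)=0$, and let $n'\ge n$ be the index of its block. Then $Q_i^\circ(v)=0$ too. Counting packets in the two systems gives

$$0\le Q_i(0)=\sum_{m\le n'}F_i(m)+\sum_{v\le u<0}(\zeta_i^\circ\sigma_i^\circ-\zeta_i\sigma_i)(u).$$

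Apply (23) to $\zeta^\circ\le\zeta$, and use $b_i\ge4/7$. We obtain

$$\sum_{v\le u<0}(\zeta_i-\zeta_i^\circ)(u)\le\sum_jM_{ij}(Y_j+\gamma n')+(C_3-1)(V_i+an'). \tag{27}$$

Link $i$ is busy throughout each block $m$ with $n<m<n'$. In those blocks $\chi_i(m)=I_i(m)\ge\gamma-a-N_i(m)$. Their contribution to the left side of (27) is therefore at least

$$(\gamma-a)(n'-n-1)-(V_i+an').$$

Subtracting this contribution gives

$$\sum_{m\le n}(\chi_i(m)-\gamma)\le\sum_jM_{ij}Y_j+C_3V_i+\gamma+\big[(C_3+1)a-(1-\kappa)\gamma\big]n'.$$

The bracket is zero, which proves (26).

*Step 4: conclusion.* All $Y_j$ lie in $[0,n_*T]$, so (26) can be iterated. The matrix $\Gamma=\sum_{k\ge0}M^k$ has row sums at most $10$, and

$$Y_i\le10\gamma+C_3\sum_j\Gamma_{ij}V_j .$$

Jensen's inequality and (25) give

$$\mathbb E\exp\Big(\frac{Y_i-10\gamma}{10C_3\sqrt T}\Big)\le2. \tag{28}$$

For the link $i$ of interest, choose $T=\lceil K\pi_i^{-2}\log^2(2/\pi_i)\rceil$, with a constant $K$ large enough that $\pi_iT\ge13\gamma$. If $i$ is busy throughout blocks $1,\dots,n$, then $\chi_i=I_i$ in those blocks. Hence

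$$Y_i+V_i\ge n(\pi_iT-a-\gamma)\ge11\gamma n .$$

Either $V_i\ge\gamma n/2$ or $Y_i-10\gamma\ge\gamma n/2$. By (25) and (28), the probability is at most $4e^{-cn}$, uniformly in $n_*\ge n$. Letting $n_*\to\infty$ proves (15). ∎

### D. Proof of Lemma 4

We drop the index $j$ and write $A\le A'$ for the two ages at time $0$ under the discipline considered. By (10),

$$\mathbb E[\sigma-\sigma']\le CR^{-\alpha}. \tag{29}$$

Let

$$\Xi(u)=B_0(u)\nu_0(u)\mathbf 1\{U_{j0}(u)<g_{j0}/p\}.$$

If $\Xi(u)=1$, link $0$ sends in slot $u$ and blocks $j$, so $\sigma'(u)=0$. The sequence $\Xi$ is independent of the dynamics of $\Phi$, and has mean $\xi g_{j0}\ge cR^{-\alpha}$.

*LCFS-PR.* If $B(-1)=\underline\sigma(-1)=\Xi(-1)=1$, then $A=1$ and $A'\ge2$. This gives the lower bound in (16).

Let $\hat A\ge A'$ be the age computed from $\underline\sigma'$. That sequence is i.i.d. with mean at least $s(1-p)b$, so $\mathbb P(\hat A>t)\le Ce^{-cbt}$. If $\hat A\le t$ and $\sigma=\sigma'$ throughout $[-t,0)$, then $A=A'$. By (29),

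$$D^{\rm L}\le Ct^2R^{-\alpha}+\mathbb E[\hat A;\,\hat A>t].$$

Taking $t=\lceil Kb^{-1}\log(2R/b)\rceil$ with $K$ large gives the upper bound.

*FCFS, upper bound.* Put $T=\pi'^{-2}\log^2(2/\pi')$. All packets stored in $\Phi'$ at time $0$ arrived during the last $L'$ slots. Hence

$$\mathbb P(A'>2t)\le\mathbb P(L'\ge t)+(1-\xi)^t,$$

and (15) gives $\mathbb E[A'^2]\le CT^2$. In particular, both mean ages are finite.

For integers $h\le t$, let $\mathcal G$ be the event that $L'<t$ and that every $h$ consecutive slots in $[-2t,0)$ contain an arrival. On $\mathcal G$,

$$A'-A\le h\,\big(Q'(0)-Q(0)\big)\le h\sum_{-t\le u<0}(\sigma-\sigma')(u).$$

The second inequality holds because both queues are empty at time $-L'$, and afterwards $\zeta'=1$. By (29) and the Cauchy–Schwarz inequality,

$$D^{\rm F}\le ChtR^{-\alpha}+CT\big(e^{-ct/T}+t(1-\xi)^h\big)^{1/2}.$$

Take $h=\lceil K\log(2R/\pi')\rceil$ and $t=h\lceil T\rceil$. For large $K$, the expression in parentheses is at most $R^{-2\alpha}$. This proves the upper bound in (17).

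*FCFS, lower bound.* Distinct packets arrive in distinct slots, so $A'-A\ge Q'(0)-Q(0)$. Both queues are busy during the last $L$ slots. Therefore

$$Q'(0)-Q(0)\ge\sum_{-L\le u<0}(\sigma-\sigma')(u)\ge\sum_{-L\le u<0}\sigma(u)\,\Xi(u).$$

By independence,

$$D^{\rm F}\ge cR^{-\alpha}\,\mathbb E\sum_{-L\le u<0}\sigma(u). \tag{30}$$

The last expectation is at least $\mathbb E[\zeta(-1)\sigma(-1)]=\xi$, which suffices when $\pi$ is bounded away from zero.

For small $\pi$, take $t=\lfloor c_0\pi^{-2}\rfloor$. The sum of $\underline\sigma$ over $[-t,0)$ has mean $sbt\ge4st/7$ and variance at most $t$. By (14), the expectation in (30) is at least

$$\mathbb E\Big[\mathbf 1\{L\ge t\}\sum_{-t\le u<0}\underline\sigma(u)\Big]\ge\frac{2st}7-\sqrt t\ge c\,\pi^{-2}.$$

This proves the lower bound in (17). ∎
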